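\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\piref}{\pi^{\mathsf{ref}}}
\newcommand{\subopt}{\mathrm{SubOpt}}

\title{A Tangent-Line Proof of the Fast Rate for Offline KL-Regularized
Contextual Bandits under Single-Policy Concentrability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pessimistic least squares learns an $\epsilon$-optimal policy for an offline
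KL-regularized contextual bandit from
$\tilde O(\eta D^2_{\pi^*}\epsilon^{-1}\log\cN)$ samples, where $D^2_{\pi^*}$
measures how well the data cover the optimal policy alone. This is the main
theorem of Zhao, Ji, Zhao, Zhang and Gu. We give a simpler proof, for the same
algorithm and under the same assumptions. The central step, from reward error
to suboptimality, is reduced to an identity followed by one use of
$\log y\le y-1$. It shows that $\eta$ times the suboptimality is at most
$\E_{\pi^*}[X-\log(1+X)]$, where $X$ is the scaled reward error. Under pessimism
the integrand is at most $X^2/2$, and the constant $1/2$ is optimal. The
statistical step is also proved in full, from Markov's inequality and a union
bound.
\end{abstract}

\section{Introduction}\label{sec:intro}

A common way to keep a learned policy near a trusted one is to maximize
\begin{align*}
  J(\pi)=\E_\pi[r]-\eta^{-1}\KL(\pi\|\piref),
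\end{align*}
as is done when language models are fine-tuned \citep{ouyang2022}. The penalty
also changes how much offline data is needed. \citet{xiong2024} obtained an
$\tilde O(\epsilon^{-2})$ sample complexity when the data cover the optimal
policy $\pi^*$, and \citet{zhao2025} obtained $\tilde O(\epsilon^{-1})$ when the
data cover every policy. \citet[Theorem~2.10]{zhao2026a} then proved that their
algorithm KL-PCB has the faster rate under the weaker kind of coverage.

The difficulty of that theorem lies in one deterministic claim. If $g\le r$ and
$\pi_g\propto\piref e^{\eta g}$, then, for an absolute constant $\kappa$,
\begin{align}\label{eq:claim}
  J(\pi^*)-J(\pi_g)\le\kappa\,\eta\,\E_{\pi^*}\big[(r-g)^2\big].
\end{align}
The square produces the fast rate, and the expectation under $\pi^*$ produces the
single-policy condition. The proofs of \eqref{eq:claim} that we know first
establish some auxiliary comparison between the two policies
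(Table~\ref{tab:proofs}). This suggests a question:
\begin{center}
  \emph{Does the fast rate follow from the definition of $J$ and scalar bounds
  on the logarithm alone?}
\end{center}
We show that it does. The left side of \eqref{eq:claim} can be written exactly as
an expectation under $\pi^*$, in such a way that \eqref{eq:claim} holds term by
term.

\begin{table}[t]
\centering
\caption{Routes to \eqref{eq:claim}, and what each uses besides the formula for a
Gibbs policy. The middle rows specialize to bandits arguments written for Markov
decision processes. Appendix~\ref{app:review} gives details.}
\label{tab:proofs}
\smallskip
\begin{tabular}{l p{0.58\textwidth} c}
\toprule
Source & Ingredients & $\kappa$\\
\midrule
\citet{zhao2026a} & mean value theorem on a path of policies; derivative of a
second moment along the path; a third-moment inequality & $1$\\
\citet{liu2026} & optimality of $\pi_g$ for $g$; Donsker--Varadhan inequality;
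scalar bounds & $2$\\
\citet{hao2026} & optimality of $\pi_g$ for $g$; ordering of the normalizing
constants; a scalar bound & $1$\\
This paper & two scalar bounds on the logarithm & $1/2$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Contributions}

\begin{itemize}
\item We prove \eqref{eq:claim} in one display (Lemma~\ref{lem:tangent}). The
normalizing constants cancel without being estimated, and the optimality of
$\pi_g$ for $g$ is never used. Pessimism enters only at the end, through
$x-\log(1+x)\le x^2/2$ for $x\ge0$.

\item We obtain a self-contained proof of the upper bound of \citet{zhao2026a},
with their confidence radius unchanged and with explicit constants
(Theorem~\ref{thm:main}). Their two imported concentration lemmas are replaced by
a direct exponential-moment calculation.
\end{itemize}
Their lower bounds, and their results on strongly convex $f$-divergences and
dueling feedback, are separate theorems that we do not treat.

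\subsection{Key Related Work}

\textbf{Pessimism with KL regularization.} Subtracting a confidence width from
the estimate is the standard way to exploit single-policy coverage
\citep{jin2021,rashidinejad2021}. The algorithm and theorem studied here, and the
reduction to \eqref{eq:claim}, are due to \citet{zhao2026a}. \citet{ji2026}
determined the rate for multi-armed bandits. For the forward KL penalty,
\citet{zhao2026b} replaced the mean value theorem by convex analysis.

\textbf{Comparing Gibbs policies.} The shortest earlier route to \eqref{eq:claim}
that we know comes from an inequality in the Q-learning analysis of
\citet[Eq.~(42)]{hao2026}. It already avoids differentiation, and we reproduce it
in Appendix~\ref{app:review}. \citet{liu2026} proved a version of
\eqref{eq:claim} on path space. Related bounds on the divergence between two Gibbs
distributions appear in analyses of optimism \citep{hong2026,pedramfar2026}.

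\textbf{Classical tools.} Applying $\log y\le y-1$ to a likelihood ratio times a
test function is the usual proof of the variational bound for KL used by
\citet{nguyen2010}. Our observation is that the test function $1+\eta(r-g)$
settles \eqref{eq:claim} at once. We have not seen this choice, or the resulting
bound \eqref{eq:psi}, in earlier work. Analyzing an empirical risk minimizer
through the exponential moment of its excess loss is also classical
\citep{zhang2006}, and we claim no novelty for that method.

\paragraph{Notation.} Contexts and actions range over countable sets $\cS$ and
$\cA$, and $z=(s,a)$ denotes a pair. For a context distribution $\rho$ and a policy
$\pi$, the law $\rho\times\pi$ gives $z$ the mass $\rho(s)\pi(a|s)$. We write
$\|h\|_\mu^2=\E_{z\sim\mu}[h(z)^2]$. Logarithms are natural, and $\tilde O$ omits
polylogarithmic factors.

\section{KL-regularized Contextual Bandits}\label{sec:cb}

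We recall the setting and algorithm of \citet{zhao2026a}, state their theorem with
explicit constants, and prove it.

\subsection{Problem Setup}

Fix a context distribution $\rho$, a reference policy $\piref$, a mean reward
$r:\cS\times\cA\to[0,1]$ and $\eta>0$. Put $\mu=\rho\times\piref$. The data are $n$
i.i.d.\ pairs $(z_i,r_i)$ with $z_i\sim\mu$ and $r_i=r(z_i)+\varepsilon_i$. The noise
is $1$-sub-Gaussian: $\E[e^{\lambda\varepsilon_i}\mid z_i]\le e^{\lambda^2/2}$ for all
real $\lambda$. The objective is
\begin{align}\label{eq:objective}
  J(\pi)=\E_{s\sim\rho}[J_s(\pi)],\qquad
  J_s(\pi)=\E_{a\sim\pi(\cdot|s)}
  \Big[r(s,a)-\eta^{-1}\log\frac{\pi(a|s)}{\piref(a|s)}\Big].
\end{align}
A real function $g$ that is bounded above has the Gibbs policy
\begin{align}\label{eq:gibbs}
  \pi_g(a|s)=\frac{\piref(a|s)e^{\eta g(s,a)}}{Z_g(s)},\qquad
  Z_g(s)=\sum_{a}\piref(a|s)e^{\eta g(s,a)}.
\end{align}
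Since $\eta J_s(\pi)=\log Z_r(s)-\KL(\pi(\cdot|s)\|\pi_r(\cdot|s))$, the optimal
policy is $\pi^*=\pi_r$. We put $\subopt(\pi)=J(\pi^*)-J(\pi)$ and call $\pi$
\emph{$\epsilon$-optimal} when $\subopt(\pi)\le\epsilon$. Neither the data nor a
Gibbs policy ever leaves the support of $\mu$, so pointwise statements below refer
to that support.

\begin{assumption}[Realizability]\label{ass:real}
The learner is given a class $\cG$ of functions $\cS\times\cA\to[0,1]$ that
contains $r$.
\end{assumption}

Let $\cN_\cG(t)$ be the least size of a $t$-net of $\cG$, that is, of a subset of
$\cG$ that approximates every member to within $t$ in the supremum norm.

\begin{assumption}[Polynomial covering]\label{ass:cover}
For some $K,d\ge1$, we have $\cN_\cG(t)\le(K/t)^d$ for all $t\in(0,1]$.
\end{assumption}

\textbf{Concentrability.} Coverage is measured by how large an error at one pair
can be, relative to the mean squared error under $\mu$.

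\begin{definition}\label{def:D}
With the convention $0/0=0$, let
\begin{align*}
  D_\cG(z)=\sup_{g,h\in\cG}\frac{|g(z)-h(z)|}{\|g-h\|_\mu}.
\end{align*}
\end{definition}

On the support of $\mu$ this is finite, because $D_\cG(z)^2\le1/\mu(z)$.

\begin{assumption}[Single-policy concentrability]\label{ass:single}
The quantity $D^2_{\pi^*}=\E_{z\sim\rho\times\pi^*}[D_\cG(z)^2]$ is finite.
\end{assumption}

\subsection{Algorithm}

Given a failure probability $\delta\in(0,1)$ and a covering radius
$\epsilon_c\in(0,1]$, set
\begin{align}\label{eq:bonus}
  \ell=\log\frac{2\cN_\cG(\epsilon_c)}{\delta},\qquad
  \beta=\sqrt{\frac{128\,\ell}{3n}+18\epsilon_c},\qquad
  \Gamma_n(z)=\beta D_\cG(z).
\end{align}
KL-PCB has three steps.
\begin{enumerate}
\item Choose a minimizer $\bar g$ of $\sum_{i=1}^n(g(z_i)-r_i)^2$ over $g\in\cG$.
\item Form the pessimistic estimate $\hat g=\bar g-\Gamma_n$.
\item Return $\hat\pi=\pi_{\hat g}$.
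\end{enumerate}
The next lemma is the only probabilistic input. It is proved from scratch in
Appendix~\ref{app:conf}.

\begin{lemma}\label{lem:conf}
With probability at least $1-\delta$, we have $|\bar g-r|\le\Gamma_n$ at all pairs
simultaneously.
\end{lemma}

\subsection{Theoretical Results}

\begin{theorem}[{\citealp[Theorem~2.10]{zhao2026a}}, with explicit constants]
\label{thm:main}
Let Assumptions~\ref{ass:real}, \ref{ass:cover} and~\ref{ass:single} hold. For all
$\eta>0$, $n\ge1$, $\delta\in(0,1)$ and $\epsilon_c\in(0,1]$, with probability at
least $1-\delta$,
\begin{align}\label{eq:main}
  \subopt(\hat\pi)\le2\eta\beta^2D^2_{\pi^*}
  =\eta D^2_{\pi^*}\Big(\frac{256}{3n}\log\frac{2\cN_\cG(\epsilon_c)}{\delta}
  +36\epsilon_c\Big).
\end{align}
In particular, for all sufficiently small $\epsilon$, KL-PCB with
$\epsilon_c=\epsilon^2$ returns an $\epsilon$-optimal policy with probability at
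least $1-\delta$ from
$n=\tilde O\big(\eta D^2_{\pi^*}\epsilon^{-1}\log\cN_\cG(\epsilon)\big)$ samples.
\end{theorem}

\begin{remark}
The main text of \citet{zhao2026a} uses one letter for the accuracy and the covering
radius, while their proof takes a radius of order $1/n$. We keep the two apart, and
\eqref{eq:main} covers every choice. For $\epsilon_c=1/n$, using $\ell\ge\log2$, it
gives
$\subopt(\hat\pi)\le138\,\eta D^2_{\pi^*}n^{-1}\log(2\cN_\cG(1/n)/\delta)$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{lemma}\label{lem:tangent}
Let $g$ be a real function such that $X=\eta(r-g)>-1$ everywhere. Then
\begin{align}\label{eq:psi}
  \eta\,\subopt(\pi_g)\le\E_{\rho\times\pi^*}\big[X-\log(1+X)\big].
\end{align}
\end{lemma}

\begin{proof}
Fix a context $s$ and put $c=\log(Z_r(s)/Z_g(s))$, so that $\pi_g=e^{c-X}\pi^*$.
Substituting \eqref{eq:gibbs} into \eqref{eq:objective} gives
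$\eta J_s(\pi_g)=\log Z_g(s)+\E_{\pi_g}[X]$ and $\eta J_s(\pi^*)=\log Z_r(s)$. Hence
\begin{align*}
  \eta\big(J_s(\pi^*)-J_s(\pi_g)\big)
  &=1+c-\E_{\pi_g}[1+X]\\
  &=\E_{\pi^*}\big[1+c-(1+X)e^{c-X}\big]
  \;\le\;\E_{\pi^*}\big[X-\log(1+X)\big],
\end{align*}
by $y\ge1+\log y$ at $y=(1+X)e^{c-X}$. Now average over $s\sim\rho$. All
expectations are defined, since $0<(1+x)e^{-x}\le1$ and $x-\log(1+x)\ge0$ for
$x>-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
On the event of Lemma~\ref{lem:conf}, the function $X=\eta(r-\hat g)$ satisfies
$0\le X\le2\eta\Gamma_n$. For $x\ge0$ we have
$x-\log(1+x)=\int_0^x\frac{t}{1+t}\,dt\le x^2/2$. So Lemma~\ref{lem:tangent} gives
\begin{align*}
  \subopt(\hat\pi)\le\frac1{2\eta}\E_{\rho\times\pi^*}[X^2]
  \le2\eta\,\E_{\rho\times\pi^*}[\Gamma_n^2]=2\eta\beta^2D^2_{\pi^*},
\end{align*}
which is \eqref{eq:main}.

To read off the sample size, take $\epsilon_c=\epsilon^2$, where $\epsilon\in(0,1)$
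satisfies $72\eta D^2_{\pi^*}\epsilon\le1$. Each of the two terms in \eqref{eq:main}
is then at most $\epsilon/2$ as soon as
\begin{align*}
  n\ge171\,\eta D^2_{\pi^*}\epsilon^{-1}\log\big(2\cN_\cG(\epsilon^2)/\delta\big).
\end{align*}
Finally, $\log\cN_\cG(\epsilon^2)\le2d\log(K/\epsilon)$, which is twice the bound
that Assumption~\ref{ass:cover} places on $\log\cN_\cG(\epsilon)$. In particular it
is $\tilde O(\log\cN_\cG(\epsilon))$ as $\epsilon\to0$, unless $\cG=\{r\}$, in which
case $\hat\pi=\pi^*$.
\end{proof}

\begin{remark}
The argument proves \eqref{eq:claim} with $\kappa=1/2$, and no smaller constant
works. Take one context, $r=0$, $\piref=\pi^*=(p,1-p)$ and $X=(t,0)$. Then
$\eta\,\subopt(\pi_g)=p(1-p)t^2/2+O(t^3)$, while $\E_{\pi^*}[X^2]=pt^2$. Let
$t\downarrow0$ and then $p\downarrow0$.
\end{remark}

\begin{remark}
Lemma~\ref{lem:tangent} also contains the usual slow rate. On the same event,
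$x-\log(1+x)\le x$ and the Cauchy--Schwarz inequality give
$\subopt(\hat\pi)\le2\beta D_{\pi^*}$, with no factor of $\eta$.
\end{remark}

\section{Conclusion and Future Work}

The fast rate of KL-PCB under single-policy concentrability follows from a
least-squares bound and one tangent line to the logarithm. The tangent-line step
does not itself need pessimism, since \eqref{eq:psi} allows the reward to be
overestimated by anything less than $1/\eta$. It would be interesting to know
whether this slack permits smaller bonuses. Another question is whether the
cancellation of normalizing constants has an analogue under stochastic transitions.

\appendix

\section{Additional Review of Existing Results}\label{app:review}

This appendix is for comparison only, and our proof does not depend on it. Fix one
context, and let $X=\eta(r-g)\ge0$.

\paragraph{Interpolation.} \citet{zhao2026a} consider the policies
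$\pi_\gamma\propto\pi^*e^{-\gamma X}$. Following \citet{zhao2025}, they
differentiate the gap and apply the mean value theorem to get
$\eta\,\subopt(\pi_g)\le\E_{\pi_\gamma}[X^2]$ for some $\gamma\in[0,1]$. A second
differentiation, together with $\E[X^3]\ge\E[X^2]\,\E[X]$, shows that the right side
is largest at $\gamma=0$. Integrating in $\gamma$ instead of using the mean value
theorem would also give $\kappa=1/2$, but would still require both differentiations
and the moment inequality.

\paragraph{Comparison through optimality.} Because $\pi_g$ maximizes the objective
with reward $g$,
\begin{align}\label{eq:opt}
  \eta\,\subopt(\pi_g)\le\E_{\pi^*}[X]-\E_{\pi_g}[X].
\end{align}
\citet{liu2026} bounds the right side by $2\E_{\pi^*}\min\{X^2,X\}$ using the
Donsker--Varadhan inequality. \citet[Eq.~(42)]{hao2026} note that pessimism implies
$Z_g\le Z_r$, and therefore $\pi^*-\pi_g\le\pi^*(1-e^{-X})\le\pi^*X$. Multiplying by
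$X\ge0$, summing over actions and inserting the result in \eqref{eq:opt} gives
\eqref{eq:claim} with $\kappa=1$.

This last route is already short, so our gain over it lies in the ingredients more
than in the length. It needs the variational comparison \eqref{eq:opt} and the
ordering of the normalizers, and it uses the sign of $X$ twice.
Lemma~\ref{lem:tangent} needs neither fact. Skipping \eqref{eq:opt} is also what
saves the factor $2$: the left side of \eqref{eq:opt} equals $\KL(\pi_g\|\pi^*)$,
whereas its right side equals $\KL(\pi_g\|\pi^*)+\KL(\pi^*\|\pi_g)$.

\paragraph{The confidence bound.} \citet{zhao2026a} derive Lemma~\ref{lem:conf} from
two lemmas of \citet{zhao2025}. One bounds the in-sample error of least squares. The
other compares empirical and population norms uniformly over pairs in $\cG$. The
proof below bounds the population error directly.

\section{Missing Proofs from Section~\ref{sec:cb}}\label{app:conf}

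\begin{proof}[Proof of Lemma~\ref{lem:conf}]
By Definition~\ref{def:D}, it is enough to show that $\|\bar g-r\|_\mu\le\beta$ with
probability at least $1-\delta$. Let
$L(g)=\sum_{i=1}^n\big[(g(z_i)-r_i)^2-\varepsilon_i^2\big]$, so that
$L(\bar g)\le L(r)=0$.

Fix $g\in\cG$ and put $h=g-r$. The $i$th term of $L(g)$ is
$h(z_i)^2-2h(z_i)\varepsilon_i$. Independence, the sub-Gaussian bound, and the
inequality $e^{-u/8}\le(1+u/8)^{-1}\le1-u/9$ for $u\in[0,1]$ give
\begin{align*}
  \E\,e^{-L(g)/4}\le\big(\E_\mu\,e^{-h^2/8}\big)^n
  \le\big(1-\|h\|_\mu^2/9\big)^n\le e^{-n\|h\|_\mu^2/9}.
\end{align*}
Also $\E\,e^{|\varepsilon_i|}\le\E[e^{\varepsilon_i}+e^{-\varepsilon_i}]
\le2e^{1/2}\le e^2$. Fix an $\epsilon_c$-net of size $N=\cN_\cG(\epsilon_c)$. Each of
the $N+1$ random variables
\begin{align*}
  \frac n9\|g-r\|_\mu^2-\frac{L(g)}4\quad(g\text{ in the net}),
  \qquad\qquad\sum_{i=1}^n|\varepsilon_i|-2n
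\end{align*}
thus has an exponential with mean at most $1$. By Markov's inequality and a union
bound, all of them are at most $\ell$, except with probability at most
$(N+1)e^{-\ell}\le\delta$.

On this event, take $g$ in the net with $\|g-\bar g\|_\infty\le\epsilon_c$. Using
$u^2-v^2\le|u-v|(|u|+|v|)$ once in each line, and $\epsilon_c\le1$, we get
\begin{align*}
  L(g)&\le L(g)-L(\bar g)\le2\epsilon_c\sum_{i=1}^n(1+|\varepsilon_i|)
  \le2\epsilon_c(3n+\ell),\\
  \|\bar g-r\|_\mu^2&\le\|g-r\|_\mu^2+2\epsilon_c
  \le\frac9n\Big(\ell+\frac{L(g)}4\Big)+2\epsilon_c
  \le\frac{14\,\ell}{n}+16\epsilon_c\le\beta^2.\qedhere
\end{align*}
\end{proof}

\end{document}
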